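# Linear bandits with vanishing noise: exact minimax exponents for arbitrary action sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax regret of linear bandits in fixed dimension $d$ when the squared subgaussian parameter of the noise is bounded by the $\alpha$-th power of the suboptimality of the chosen action. The action sets are arbitrary. For fixed or i.i.d. action sets the regret is polylogarithmic in the horizon if and only if $\alpha\ge\frac{d-1}{d+1}$. For adversarial action sets the threshold is $\frac d{d+2}$. Below each threshold we find the exact exponent, which is strictly smaller than the previously known $\frac{1-\alpha}{2-\alpha}$. In particular, adversarial action sets can be polynomially harder than random ones, which does not happen with constant noise. Our algorithm uses the size of the noise as evidence about the unknown vector, and a geometric argument limits how much noise an environment can produce without revealing that vector.

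## 1 Introduction

**Background.** In a linear bandit, a learner repeatedly picks an action $a_t$ from a set $\mathcal A_t\subset\mathbb R^d$ and receives $r_t=\langle\theta,a_t\rangle+\epsilon_t$, where $\theta$ is unknown. With noise of constant size, the minimax regret over $T$ rounds is $\tilde\Theta(d\sqrt T)$ whether the sets are fixed, random or adversarial (Dani et al., 2008; Abbasi-Yadkori et al., 2011).

Lumbreras and Tomamichel (2024) showed that this rate can be beaten if the noise vanishes at the optimal action. With $\theta$ and the actions on the unit sphere, and subgaussian parameter $\sigma_t^2\le1-\langle\theta,a_t\rangle^2$, they obtained regret $O(d^4\log^3T)$. They indicated that the slower decay $\sigma_t^2\le\|\theta-a_t\|^{2\alpha}$ leads to regret $\tilde O(T^{(1-\alpha)/(2-\alpha)})$. They left open both the treatment of other action sets and the question of lower bounds, since the usual arguments break down when the noise vanishes.

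Later work assumes only a bound on the variance, as needed for pure quantum states (Lumbreras et al., 2024; Lumbreras and Tomamichel, 2026). Variance-adaptive algorithms (Zhang et al., 2021; Zhao et al., 2023) allow arbitrary action sets. For bounded noise, the $\tilde O\big(d(\sum_t\sigma_t^2)^{1/2}+d\big)$ bound of Zhao et al. (2023) gives the exponent $\frac{1-\alpha}{2-\alpha}$ in the model below. Other heteroscedastic models are studied by Kirschner and Krause (2018), Ezer et al. (2026) and Zhao et al. (2026). Noise that decays near an optimum also appears in derivative-free optimization (Decock and Teytaud, 2013).

**Our model and main result.** We allow any action sets in the unit ball and assume that
$$\sigma_t^2\le(2g_t)^\alpha,\qquad g_t=\max_{a\in\mathcal A_t}\langle\theta,a-a_t\rangle,\qquad 0<\alpha\le1. \tag{1}$$
On the sphere $2g_t=\|\theta-a_t\|^2$, so this contains the models of Lumbreras and Tomamichel (2024). Define
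$$\beta_{\rm iid}=\frac{\big(d-1-(d+1)\alpha\big)_+}{(d-1)(2-\alpha)},\qquad
\beta_{\rm adv}=\max\left\{\beta_{\rm iid},\ \frac{d-(d+2)\alpha}{(d+4)(2-\alpha)}\right\}.$$

**Theorem 1 (main result, informal version).** *Fix $d\ge2$ and $\alpha\in(0,1]$. The minimax regret is $\tilde\Theta(T^{\beta_{\rm iid}})$ for i.i.d. action sets, and the fixed unit sphere is already a hardest case. For adversarial action sets it is $\tilde\Theta(T^{\beta_{\rm adv}})$.*

Precise statements are in Section 6. The theorem has three consequences.

- For $0<\alpha<1$, the exponent $\frac{1-\alpha}{2-\alpha}$ is not optimal in any dimension. It is the limit of the true exponents as $d\to\infty$.
- Polylogarithmic regret needs neither curvature nor linear decay of the noise.
- Random and adversarial action sets have different exponents exactly when $\frac{2d-2}{2d+3}<\alpha<\frac d{d+2}$.

For example, take $d=2$ and $\alpha=1/3$. The earlier bound is $T^{2/5}$. The minimax regret is polylogarithmic for i.i.d. sets and $\tilde\Theta(T^{1/15})$ for adversarial ones.

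**Technical challenges.** Earlier algorithms use (1) to bound the error of an estimator. We also use it in reverse: a large residual at $a_t$ rules out every vector for which $a_t$ is nearly optimal. Small noise lets the learner estimate $\theta$, and large noise lets it eliminate candidates.

With changing action sets, an adversary can try to make the eliminated sets very small, for instance by exposing the candidates one thin layer at a time. Our main task is to show that nothing is worse than this strategy. We attach a needle-shaped region to each candidate, use overlaps of needles to bound the weight of poorly informative actions in one round, and use a potential to add these bounds over time.

Several ingredients are borrowed. Sampling from exponential weights tilted towards favourable models is in the spirit of Freund and Schapire (1997) and Zhang (2022). The needles adapt the parametrization of Minty (1962) and the approximation argument of Dudley (1974). The potential is related to the Steiner potentials of Liu et al. (2021). The uninformative safe action in our second lower bound is familiar from apple tasting (Helmbold et al., 2000).

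## 2 Notation and model

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B^d$ for the closed unit ball, $m=d-1$ and $\ell=\log T$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $\alpha$. Powers of two may have negative exponents. For a measure $\mu$ on a finite set, $\mu[h]=\sum_\vartheta\mu(\vartheta)h(\vartheta)$.

The unknown vector is $\theta\in\mathbb B^d$. In round $t$ the learner sees a nonempty compact set $\mathcal A_t\subset\mathbb B^d$, plays $a_t\in\mathcal A_t$ and observes $r_t=\langle\theta,a_t\rangle+\epsilon_t$. For $\vartheta\in\mathbb R^d$, the gap of an action $a$ is
$$g_t(\vartheta,a)=\max_{a'\in\mathcal A_t}\langle\vartheta,a'-a\rangle .$$
It is convex, positively homogeneous and $2$-Lipschitz in $\vartheta$. The regret is $\mathrm{Regret}(T)=\sum_{t\le T}g_t(\theta,a_t)$.

Let $\mathcal F_{t-1}$ contain everything that precedes $r_t$. We assume that
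$$\mathbb E[e^{\lambda\epsilon_t}\mid\mathcal F_{t-1}]\le\exp\big(\lambda^2(2g_t(\theta,a_t))^\alpha/2\big)\quad\text{for all }\lambda\in\mathbb R .$$
The noise law is otherwise arbitrary and unknown. The learner knows $d$, $\alpha$ and $T$.

In the *i.i.d. setting*, each $\mathcal A_t$ is drawn independently of the past from a fixed unknown law. This includes a fixed action set. In the *adversarial setting*, $\mathcal A_t$ may depend arbitrarily on the earlier rounds.

For the upper bounds we take $T$ sufficiently large in terms of $d$ and $\alpha$, and we use only $\sigma_t^2\le4g_t(\theta,a_t)^\alpha$. This inequality follows from (1) also with any smaller exponent in place of $\alpha$. Both regret exponents vanish at $\frac d{d+2}$, so we may assume $\alpha\le\frac d{d+2}<1$. With $\beta=\beta_{\rm iid}$ or $\beta=\beta_{\rm adv}$ according to the setting, put
$$b=T^\beta,\qquad L=\ell^{14},\qquad B=Lb,\qquad S=Lb^2,\qquad\eta=T^{-2/\alpha}.$$

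## 3 Candidate sets and consistency tests

The initial candidates form a maximal $\eta$-separated subset of $\mathbb B^d$ containing $0$. Their number $N$ satisfies $\log N\lesssim\ell$. Let $\theta^\circ$ be a candidate within distance $\eta$ of $\theta$.

The algorithm runs in phases. Within a phase we number the rounds from $1$. We write $U_t$ for the candidates remaining before round $t$, and $D_t=U_t\setminus U_{t+1}$. Let
$$E=\{\vartheta:\|M\vartheta-c\|\le1\},\qquad M\text{ symmetric positive definite},$$
be the ellipsoid of least volume containing $U_1+\eta\mathbb B^d$. The *width* of a vector $a$ is
$$w(a)=\max_{\vartheta,\vartheta'\in E}\langle\vartheta-\vartheta',a\rangle=2\|M^{-1}a\|.$$
By John's theorem (John, 1948), shrinking $E$ by a factor $d$ about its centre puts it inside the convex hull of $U_1+\eta\mathbb B^d$. Hence $\|M^{-1}\|\le2d$, and every action has width at most $4d$.

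The phase ends once $U_{t+1}+\eta\mathbb B^d$ fits in an ellipsoid with half the volume of $E$. There are therefore $O(\ell)$ phases. If no candidate remains, the algorithm plays arbitrarily from then on.

Before seeing $r_t$, the algorithm may declare the round *trusted*, by a rule given in Section 4. The trusted rounds of a phase are divided into $2d$ groups, according to the index and sign of a coordinate of $M^{-1}a_t$ of largest modulus.

Let $e_t(\vartheta)=r_t-\langle\vartheta,a_t\rangle$. A candidate $\vartheta\in U_t$ is kept if
$$|e_t(\vartheta)|\le2\ell\,\big(g_t(\vartheta,a_t)+\eta\big)^{\alpha/2} \tag{2}$$
and if, for each group $I$ of trusted rounds so far,
$$\Big|\sum_{j\in I}e_j(\vartheta)\Big|\le\frac1{\sqrt S}\sum_{j\in I}e_j(\vartheta)^2+6\ell\sqrt S. \tag{3}$$

**Lemma 2.** *With probability at least $1-T^{-2}$, the candidate $\theta^\circ$ is never discarded.*

The proof is in Appendix A.

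## 4 Algorithm for linear bandits with vanishing noise: LinNE

The name stands for linear noise elimination. For each $\vartheta\in U_1$, choose a maximizer $a_t(\vartheta)$ of $\langle\vartheta,\cdot\rangle$ over $\mathcal A_t$. The *base action* $a_t^0$ is one of least width among these maximizers. All ties are broken by fixed measurable rules. Set
$$h_t(\vartheta)=g_t(\vartheta,a_t^0),\qquad F_t=\sum_{j<t}h_j,\qquad\mu_t(\vartheta)\propto e^{F_t(\vartheta)/B}\quad(\vartheta\in U_t).$$
The distribution $\mu_t$ favours candidates under which the base actions have been costly.

Let $\vartheta\in U_1$ and $a=a_t(\vartheta)$, and write $a_t^0=a_t(\vartheta^0)$. Since $\langle\vartheta^0,a-a_t^0\rangle\le0\le\langle\vartheta,a-a_t^0\rangle$ and $w(a-a_t^0)\le2w(a)$, we have
$$h_t(\vartheta)\le2w(a),\qquad g_t(\vartheta',a)\le h_t(\vartheta')+2w(a)\quad\text{for all }\vartheta'\in E. \tag{4}$$

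**Charts.** Gaps are homogeneous, so we can remove one dimension. For $\vartheta\in U_1\setminus\{0\}$, let $y=M\vartheta$ and let $y_i$ be a coordinate of largest modulus. Let $r$ be the least element of $\{\dots,\frac14,\frac12,1,2,3,\dots\}$ with $r\ge|y_i|$. A *chart* $C$ consists of the candidates sharing the same $i$, the same $r$ and the same sign of $y_i$. There are $O(\ell)$ charts, because $|y_i|\gtrsim\eta$ and $|y_i-c_i|\le1$.

Put $\kappa(\vartheta)=|y_i|/r\in[\frac12,1]$. The point $y/\kappa(\vartheta)$ is within $\sqrt d$ of $y$, and its $i$-th coordinate is constant on $C$. Let $x(\vartheta)\in\mathbb R^m$ consist of the other coordinates of $y/\kappa(\vartheta)-c$. Then
$$\vartheta=\kappa(\vartheta)\,\iota(x(\vartheta)),\qquad\|x(\vartheta)\|\le1+\sqrt d, \tag{5}$$
where $\iota:\mathbb R^m\to\mathbb R^d$ is an affine map depending only on $C$, and $M\iota$ is an isometric embedding.

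**Trusted actions.** Let $\Omega=4d\,\mathbb B^m$. For each chart $C$, power of two $\rho\in[T^{-2},1]$ and point $z\in\Omega$, define a distribution on $U_t\cap C$ by
$$\mu_t^{C,\rho,z}(\vartheta)\propto\exp\Big(-\frac{\ell^2\|z-x(\vartheta)\|^2}{\rho}-\frac{F_t(\vartheta)}B\Big).$$
If $U_t\cap C$ is empty, this is the zero measure. Put
$$\nu_t=\mu_t+\sum_{C,\rho}\rho\int_\Omega\mu_t^{C,\rho,z}\,dz,\qquad Q_t(a,\delta)=\{\vartheta\in U_t:g_t(\vartheta,a)\le\delta\}.$$
Under every candidate in $Q_t(a,\delta)$, the action $a$ has little noise. We call $a$ *trusted* if
$$\nu_t(Q_t(a,\delta))\ge\delta^\alpha/S\quad\text{for every power of two }\delta\le2\text{ with }\delta^\alpha\ge b\,w(a). \tag{6}$$
So large noise at a trusted action removes a set of large $\nu_t$-measure.

> **Algorithm 1: LinNE (one round)**
>
> 1. Observe $\mathcal A_t$ and draw $\vartheta\sim\mu_t$.
> 2. If $h_t(\vartheta)\ge1/T$, then with probability $h_t(\vartheta)/(2w(a_t(\vartheta)))$ *explore*: play $a_t(\vartheta)$, and declare the round trusted if this action satisfies (6).
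> 3. If not exploring, play $a_t^0$.
> 4. Observe $r_t$, discard the candidates that fail (2) or (3), and check whether the phase has ended.

From now on we fix a phase. Let $n$ be the first round with $\sum_{t\le n}\mu_t[h_t]\ge B$, or the last round of the phase if there is no such round. Put $G=\sum_{t\le n}\mu_t[h_t]$, so that $G\le2B$.

**Lemma 3.** *For $t\le n+1$ and $\vartheta\in U_t$ we have $F_t(\vartheta)\lesssim B\ell$ and $\log(1/\mu_t(\vartheta))\lesssim\ell$. Moreover, for all $C,\rho,z$,*
$$\sum_{t\le n}\nu_t(D_t)\lesssim\ell^4,\qquad\sum_{t\le n}\mu_t^{C,\rho,z}[h_t]\lesssim B\ell^2/\rho .$$

The proof is in Appendix A.

Candidates with $h_t(\vartheta)<1/T$ contribute at most $1$ to $G$. We split the remaining terms $\mu_t(\vartheta)h_t(\vartheta)$ into two sums, $G_{\rm tr}$ and $G_{\rm un}$, according to whether or not $a_t(\vartheta)$ is trusted.

## 5 Actions and geometric analysis

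We show that untrusted actions contribute little to $G$. The main tool is a statement about convex functions that does not involve the noise.

**Lemma 4.** *Let $f:\mathbb R^m\to\mathbb R$ be convex, and let $\tau,\delta,s>0$ satisfy $\omega:=\max(\tau,\delta)\le s$. Put $\rho=\omega/s$ and $\zeta=\delta/s$. Consider pairs $(x,v)$ with $v\in\partial f(x)$, $\tau\le f(x)<2\tau$ and $\|v\|\le s$, and with $\|v\|>s/2$ unless $\rho=1$. For such a pair define*
$$Z(x,v)=\Big\{x+\frac{kv}s+\xi:\ \Big|k-1-\frac{f(x)}\omega\Big|\le\frac14\sqrt{\frac\zeta\rho},\ \ \|\xi\|\le\frac{\sqrt\zeta}4\Big\}$$
*and $\Gamma(x')=f(x')-f(x)-\langle v,x'-x\rangle$. Then:*

*(a) $Z(x,v)$ lies within distance $4$ of $x$, and its volume is at least $V:=c_m\zeta^{m/2}\rho^{-1/2}$ for a constant $c_m>0$.*

*(b) If $Z(x,v)$ meets $Z(x',v')$ for another such pair, then $\Gamma(x')\le\delta$.*

*(c) If $z\in Z(x,v)$ and a point $x'$ satisfies $\|z-x'\|^2\le\|z-x\|^2+\rho/16$ and $\Gamma(x')>\delta$, then $f(x')\ge2\omega/3$.*

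**Proposition 5.** *With probability at least $1-T^{-2}$, $G_{\rm un}\lesssim B/\ell^7$.*

*Proof sketch.* We apply Lemma 4 to $f=h_t\circ\iota$, for which $\Gamma$ is a gap. By (b), the untrusted candidates whose needles contain a given point have little total weight. With (a), this bounds the contribution of one round. By (c), each such needle also forces the distributions $\mu_t^{C,\rho,z}$ along it to incur a loss, and Lemma 3 limits those losses over time. Interpolating between the bounds gives $\beta_{\rm adv}$. In the i.i.d. setting, every surviving candidate has expected loss $\tilde O(B/t)$, which saves a factor $1/\rho$ and gives $\beta_{\rm iid}$. Full proofs are in Appendix B. ∎

## 6 Regret analysis

Trusted rounds have little noise in total, so a moderate amount of trusted exploration ends the phase.

**Proposition 6.** *With probability at least $1-T^{-2}$, both of the following hold.*

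*(a) The widths of the actions explored up to round $n$ sum to $O(B)$.*

*(b) If $\theta^\circ\in U_{n+1}$ and the phase continues after round $n$, then $G_{\rm tr}\lesssim B/\ell$.*

The proof is in Appendix C.

**Theorem 7.** *Let $d\ge2$, $\alpha\in(0,1]$ and $T\ge2$. Let $\beta=\beta_{\rm iid}$ in the i.i.d. setting and $\beta=\beta_{\rm adv}$ in the adversarial setting. There is a policy which, for every environment, satisfies*
$$\mathrm{Regret}(T)\le C_{d,\alpha}\,T^\beta\log^{16}T$$
*with probability at least $1-1/T$, and also in expectation.*

*Proof.* Bounded horizons are absorbed in the constant. For large $T$, run LinNE. There are $O(\ell)$ phases, so with probability at least $1-1/T$ the conclusion of Lemma 2 holds and those of Propositions 5 and 6 hold in every phase. We work on this event.

Suppose a phase continued after round $n$. Then
$$B\le G\le1+G_{\rm un}+G_{\rm tr}\lesssim B/\ell,$$
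which is impossible for large $T$. So $n$ is the last round of the phase.

Since $\theta^\circ\in U_1$, we have $\theta\in E$. By (4), Lemma 3 and Proposition 6(a), the regret of the phase is at most
$$F_{n+1}(\theta^\circ)+2\eta T+2\sum_{t\text{ exploring}}w(a_t)\lesssim B\ell .$$
Summing over phases gives $O(B\ell^2)=O(T^\beta\ell^{16})$. The failure event adds at most $2$ to the expectation. ∎

The matching lower bounds are proved in Appendix D.

**Theorem 8.** *Let $d\ge2$ and $\alpha\in(0,1]$. For every $T$ and every policy:*

*(a) there is an environment in which every $\mathcal A_t$ is the unit sphere and $\mathbb E[\mathrm{Regret}(T)]\ge c_{d,\alpha}T^{\beta_{\rm iid}}$;*

*(b) there is an environment whose sequence of action sets is fixed in advance and for which $\mathbb E[\mathrm{Regret}(T)]\ge c_{d,\alpha}T^{\beta_{\rm adv}}$.*

*In both cases $\|\theta\|=1$, and the noise in each round is Gaussian or zero.*

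**Note (a variance bound is not enough).** Suppose that (1) bounds only the variance. Take the first two coordinate vectors as actions, and let $\Delta^{2-\alpha}=1/(2T)$. One action always returns $0$. The other returns $-\Delta^{\alpha-1}$ with probability $\Delta^{2-\alpha}$ and $0$ otherwise, so its gap is $\Delta$ and its variance is at most $\Delta^\alpha$. With probability at least $1/2$, all its potential rewards are zero. For one of the two choices of the bad action, the expected regret is therefore at least $\Delta T/4\asymp T^{(1-\alpha)/(2-\alpha)}$. The improvement in Theorem 7 thus depends on the subgaussian assumption.

**Note (the eigenvalue conjecture).** Lumbreras and Tomamichel (2024) conjectured informally that regret-minimizing strategies must satisfy $\lambda_{\min}=\Omega(\sqrt{\lambda_{\max}})$ for the design matrix. This fails if the matrix is weighted by inverse noise variances.

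Take the sphere, $0<\alpha<1$, and noise $\pm\|\theta-a_t\|^\alpha$. Consider $V_T=\lambda I+\sum_t\|\theta-a_t\|^{-2\alpha}a_ta_t^{\mathsf T}$ for fixed $\lambda$, which is defined when no action equals $\theta$. Write $R=\mathrm{Regret}(T)$. Testing on a unit vector orthogonal to $\theta$, taking the trace, and using Jensen's inequality gives
$$\lambda_{\min}(V_T)\le\lambda+T^\alpha(2R)^{1-\alpha},\qquad\lambda_{\max}(V_T)\ge T^{1+\alpha}(2R)^{-\alpha}/d .$$
The conjectured relation would force $R=\Omega(T^{(1-\alpha)/(2-\alpha)})$. By Theorem 7 and Markov's inequality, every policy that is minimax up to logarithms violates it with probability tending to one.

## 7 Open problems

- We have not optimized the logarithms or the dependence on $d$. At $\alpha=1$ the earlier bounds are better in both respects. What is the sharp joint dependence on $d$ and $T$ for general $\alpha$?
- LinNE maintains $T^{O(d/\alpha)}$ candidates. Can the same exponents be reached in time polynomial in both $d$ and $T$?
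- Test (2) requires a valid value of $\alpha$. Which exponents can be achieved simultaneously when $\alpha$ is unknown?

## References

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

J. Decock and O. Teytaud. Noisy optimization complexity under locality assumption. *FOGA*, 2013.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

D. Ezer, A. Peled-Cohen and Y. Mansour. Stochastic linear bandits with parameter noise. arXiv:2601.23164, 2026.

Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 1997.

D. Helmbold, N. Littlestone and P. Long. Apple tasting. *Inform. Comput.*, 2000.

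F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.

J. Kirschner and A. Krause. Information directed sampling and bandits with heteroscedastic noise. *COLT*, 2018.

A. Liu, R. Paes Leme and J. Schneider. Optimal contextual pricing and extensions. *SODA*, 2021.

J. Lumbreras and M. Tomamichel. Linear bandits with polylogarithmic minimax regret. *COLT*, 2024. arXiv:2402.12042.

J. Lumbreras, M. Terekhov and M. Tomamichel. Learning pure quantum states (almost) without regret. arXiv:2406.18370, 2024.

J. Lumbreras and M. Tomamichel. Learning pure quantum states in any dimension (almost) without regret. arXiv:2605.09019, 2026.

G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.

T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*, 2022.

Z. Zhang, J. Yang, X. Ji and S. Du. Improved variance-aware confidence sets for linear bandits and linear mixture MDP. *NeurIPS*, 2021.

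H. Zhao, J. He, D. Zhou, T. Zhang and Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: adaptivity and computational efficiency. *COLT*, 2023.

H. Zhao, T. Jin, W. Wang, V. Tan, P. Xu and Q. Gu. Breaking the total variance barrier: sharp sample complexity for linear heteroscedastic bandits with fixed action set. arXiv:2607.23679, 2026.

## Appendix A. Proofs of Sections 3 and 4

We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^u$ with probability at most $e^{-u}$.

It has the following consequence. Let $X_t\in[0,K]$ be adapted, with conditional means $\bar X_t$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence, with probability at least $1-2e^{-u}$, all partial sums satisfy
$$\sum X_t\le2\sum\bar X_t+Ku,\qquad\sum\bar X_t\le2\sum X_t+2Ku. \tag{7}$$
We apply (7) conditionally on the start of a phase, to polynomially many sequences stopped at round $n$. A suitable $u=O(\ell)$ makes the total failure probability at most $T^{-2}$.

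### A.1 Proof of Lemma 2

By the subgaussian tail bound, $|\epsilon_t|\le\ell\,g_t(\theta,a_t)^{\alpha/2}$ in all rounds, except with probability $2Te^{-\ell^2/8}$. We also have $|e_t(\theta^\circ)-\epsilon_t|\le\eta$ and $g_t(\theta,a_t)\le g_t(\theta^\circ,a_t)+2\eta$. So $\theta^\circ$ passes (2).

For every real $x$,
$$e^{x-x^2}\le1+x+|x|\,\mathbf 1\{x<-1/2\}.$$
Take $x=\lambda\epsilon_t$ with $\lambda=\pm S^{-1/2}$. Since $|\lambda|\le\ell^{-7}$, the subgaussian tail bound gives $\mathbb E[e^{\lambda\epsilon_t-\lambda^2\epsilon_t^2}\mid\mathcal F_{t-1}]\le1+1/T$.

Membership of round $t$ in a group is $\mathcal F_{t-1}$-measurable. By Ville's inequality, each group $I$ therefore satisfies
$$\Big|\sum_{j\in I}\epsilon_j\Big|\le S^{-1/2}\sum_{j\in I}\epsilon_j^2+5\ell\sqrt S$$
at all times, except with probability $2eT^{-5}$. Replacing $\epsilon_j$ by $e_j(\theta^\circ)$ changes the two sides by $O(T\ell\eta)=o(1)$, so (3) holds. A union bound over the $O(\ell)$ groups of all phases finishes the proof. ∎

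### A.2 Proof of Lemma 3

Let $W_t=\sum_{\vartheta\in U_t}e^{F_t(\vartheta)/B}$. Since $0\le h_t\le2\le B$ on the candidates,
$$W_{t+1}\le W_t\big(1-\mu_t(D_t)+2\mu_t[h_t]/B\big).$$
As $G\le2B$, it follows that $W_t\le e^4N$ for $t\le n+1$. This proves the first two claims. Since $W_n\ge1$ and the last round contributes at most $1$, it also gives $\sum_{t\le n}\mu_t(D_t)\lesssim\ell$.

Now abbreviate $\mu_t^z=\mu_t^{C,\rho,z}$, and let $W_t^z$ be its normalizing constant. We have
$$\mathbf 1\{\vartheta\notin D_t\}\,e^{-h_t(\vartheta)/B}\le1-\tfrac12\big(\mathbf 1\{\vartheta\in D_t\}+h_t(\vartheta)/B\big),$$
and hence
$$W_{t+1}^z\le W_t^z\exp\Big(-\tfrac12\big(\mu_t^z(D_t)+\mu_t^z[h_t]/B\big)\Big).$$
While $U_t\cap C$ is nonempty, the bound on $F_t$ gives $e^{-O(\ell^2/\rho)}\le W_t^z\le N$. A round that empties the chart contributes at most $2$ to the sum below. Therefore
$$\sum_{t\le n}\big(\mu_t^z(D_t)+\mu_t^z[h_t]/B\big)\lesssim\ell^2/\rho .$$
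This proves the last claim. Multiplying by $\rho$, integrating over $\Omega$ and summing over the $O(\ell^2)$ pairs $(C,\rho)$ proves the bound for $\nu_t$. ∎

## Appendix B. Proofs of Section 5

### B.1 Proof of Lemma 4

Write $u=v/s$. Since $\zeta\le\rho\le1$, every admissible $k$ lies in $[\frac34,\frac{13}4]$.

**(a)** The distance bound is immediate. The set $Z(x,v)$ is the Minkowski sum of a segment and a ball of radius $\sqrt\zeta/4$. If $\rho=1$, the ball alone has the required volume. Otherwise the segment has length at least $\frac14\sqrt{\zeta/\rho}$, so the volume is at least a constant times $\zeta^{(m-1)/2}\sqrt{\zeta/\rho}$.

**(b)** Put $y=x-x'$, $u'=v'/s$ and $\Delta=(f(x)-f(x'))/s$. By convexity, the numbers
$$A=\langle u,y\rangle-\Delta=\Gamma(x')/s,\qquad A'=\Delta-\langle u',y\rangle$$
are nonnegative.

A common point of the two needles gives $y+ku-k'u'+\xi-\xi'=0$. Here $k-k'=\Delta/\rho+o$, with $|o|\le\frac12\sqrt{\zeta/\rho}$. Taking the inner product with $y$ yields
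$$kA+k'A'=-\big(\|y\|^2+\langle\xi-\xi',y\rangle\big)-\Big(\frac{\Delta^2}\rho+o\Delta\Big)\le\frac{\|\xi-\xi'\|^2}4+\frac{\rho o^2}4\le\frac\zeta8 .$$
So $A\le\zeta$, which means $\Gamma(x')\le\delta$.

**(c)** Put $y=x'-x$ and $z=x+ku+\xi$. Then
$$\frac\rho{16}\ge\|y\|^2-2k\langle u,y\rangle-2\langle\xi,y\rangle\ge-2k\langle u,y\rangle-\frac\zeta{16}.$$
Hence $\langle v,y\rangle\ge-\omega/12$, and
$$f(x')=f(x)+\langle v,y\rangle+\Gamma(x')\ge\tau-\frac\omega{12}+\delta\ge\frac{2\omega}3. \qquad∎$$

### B.2 Proof of Proposition 5

**Types.** Consider $\vartheta\in U_t$ with $h_t(\vartheta)\ge1/T$ whose action $a=a_t(\vartheta)$ is not trusted. Let $C$ be its chart, $x=x(\vartheta)$ and $f=h_t\circ\iota$. Let $v$ be the gradient of the affine function $\langle\iota(\cdot),a-a_t^0\rangle$.

By (5), $v\in\partial f(x)$ and $\|v\|\le w(a-a_t^0)/2\le w(a)$. With $\Gamma$ as in Lemma 4, every $\vartheta'\in C$ satisfies
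$$h_t(\vartheta')=\kappa(\vartheta')f(x(\vartheta')),\qquad g_t(\vartheta',a)=\kappa(\vartheta')\Gamma(x(\vartheta')). \tag{8}$$

We choose three powers of two:

- $\delta$ is a level at which (6) fails;
- $\tau$ satisfies $\tau\le f(x)<2\tau$;
- $s$ is the least one with $s\ge\max(\tau,\delta,\|v\|)$.

We call $(C,\tau,\delta,s)$ the *type* of $\vartheta$ in round $t$. By (4) and (8), $\tau\le4w(a)$. So either $s=\delta$ or $s\le4w(a)$. Since $\delta^\alpha\ge b\,w(a)$,
$$s=\delta\qquad\text{or}\qquad\delta^\alpha\ge bs/4. \tag{9}$$

There are $O(\ell^4)$ types. Fix one, and take $\omega,\rho,\zeta,V$ from Lemma 4. Note that $\rho\ge T^{-2}$, because $\tau>1/(2T)$ and $s\le16d$. Put $\pi=\delta^\alpha/S$.

Let $Y_t$ be the sum of $\mu_t(\vartheta)h_t(\vartheta)$ over candidates of this type, and let $Y=\sum_{t\le n}Y_t$. Since $\ell^7b=B/\ell^7$, it suffices to prove that $Y\lesssim\ell^3b$.

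For a candidate $\vartheta$ of this type, write $Z(\vartheta)=Z(x,v)\subset\Omega$ and $Q(\vartheta)=Q_t(a_t(\vartheta),\delta)$. Thus $\nu_t(Q(\vartheta))<\pi$.

**Bounds from single rounds.** Each candidate of this type has $h_t(\vartheta)<2\tau\le2\rho s$, so
$$Y\le2T\rho s. \tag{10}$$

Let $P_t(z)$ be the set of candidates of this type whose needle contains $z$, and let $Y_t(z)$ be their contribution to $Y_t$. If $\vartheta\in P_t(z)$, then Lemma 4(b) and (8) give $P_t(z)\subset Q(\vartheta)$. Together with Lemma 4(a), this yields
$$Y_t(z)\le2\tau\pi,\qquad VY_t\le\int_\Omega Y_t(z)\,dz. \tag{11}$$
Consequently
$$Y\lesssim T\rho s\,\pi/V. \tag{12}$$

**A bound across rounds.** Write $\mu_t^z=\mu_t^{C,\rho,z}$, and let $z\in Z(\vartheta)$. Compare each weight with that of $\vartheta$. By Lemma 3, the candidates $\vartheta'$ with
$$\|z-x(\vartheta')\|^2>\|z-x(\vartheta)\|^2+\rho/16$$
have total $\mu_t^z$-mass at most $Ne^{O(\ell)-\ell^2/16}\le\frac12$.

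By Lemma 4(c) and (8), every other candidate in $U_t\cap C$ lies in $Q(\vartheta)$ or has $h_t\ge\omega/3$. Also $\rho\int_\Omega\mu_t^z(Q(\vartheta))\,dz<\pi$. So if $\pi\le\rho V/4$, then
$$\int_{Z(\vartheta)}\mu_t^z[h_t]\,dz\ge\frac\omega3\Big(\frac V2-\frac\pi\rho\Big)\ge\frac{\omega V}{12}.$$
Multiply by $\mu_t(\vartheta)h_t(\vartheta)$, sum over the candidates of this type, and use (11):
$$\frac{\omega V}{12}\,Y_t\le2\tau\pi\int_\Omega\mu_t^z[h_t]\,dz .$$
Lemma 3 now gives
$$Y\lesssim\ell^2B\,\frac\pi{\rho V}\qquad\text{whenever }\frac\pi{\rho V}\le\frac14. \tag{13}$$

**A bound for i.i.d. action sets.** For $\vartheta\in U_t\cap C$, define
$$N_z(\vartheta)=\{\vartheta'\in U_t\cap C:\|z-x(\vartheta')\|\le\|z-x(\vartheta)\|\},\qquad\lambda_t^z(\vartheta)=\frac{\mu_t(\vartheta)}{\mu_t(N_z(\vartheta))}.$$
Order the candidates by their distance to $z$ and compare with $\int dy/y$. This shows that $\lambda_t^z$ has total mass at most $1+\log(1/\min\mu_t)\lesssim\ell$.

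We claim that
$$Y_t(z)\le12\pi\,\lambda_t^z[h_t]. \tag{14}$$
If $\mu_t(N_z(\vartheta))<2\pi$ for every $\vartheta\in P_t(z)$, this holds term by term. Otherwise take $\vartheta\in P_t(z)$ with $\mu_t(N_z(\vartheta))\ge2\pi$. At least half of this mass lies outside $Q(\vartheta)$, so $\lambda_t^z(N_z(\vartheta)\setminus Q(\vartheta))\ge\frac12$. On that set $h_t\ge\omega/3$, by Lemma 4(c). Hence $\lambda_t^z[h_t]\ge\tau/6$, and (11) gives (14).

Within a phase, $h_t$ is a fixed function of $\mathcal A_t$. In the i.i.d. setting, its conditional mean $\bar h(\vartheta)$ before $\mathcal A_t$ is drawn therefore does not depend on $t$. Apply (7) to $h_t(\vartheta)$ for each $\vartheta\in U_1$. With Lemma 3, this gives $\bar h(\vartheta)\lesssim B\ell/t$ for all $t\le n$ and $\vartheta\in U_t$.

The measure $\lambda_t^z$ is determined before $\mathcal A_t$ is drawn. So $\int_\Omega\lambda_t^z[h_t]\,dz$ is bounded by $O(\ell)$ and has conditional mean $O(B\ell^2/t)$. Another application of (7), for each chart, bounds its sum over $t\le n$ by $O(B\ell^3)$. With (11) and (14),
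$$Y\lesssim\ell^3B\,\pi/V. \tag{15}$$

**Combining the bounds.** If $s=\delta$, then $\rho=\zeta=1$ and $\pi\le2/L$. In that case (13) gives $Y\lesssim\ell^2b$.

Otherwise put
$$\gamma=\frac\alpha{1-\alpha},\qquad p=(2+\gamma)\beta\in[0,1),\qquad q=\zeta^\gamma T^{-p}.$$
By (9), $(\zeta s)^\alpha\ge bs/4$, so $s\lesssim\zeta^\gamma b^{-1-\gamma}$. It follows that $s\lesssim bq$ and $\pi\lesssim q/L$. Define
$$X_1=Tq\rho,\quad X_2=Tq^2\zeta^{-m/2}\rho^{3/2},\quad X_3=q\zeta^{-m/2}\rho^{-1/2},\quad X_4=q\zeta^{-m/2}.$$
The bounds (10), (12), (13) and (15) give $Y\lesssim\ell^3bX_i$ for $i=1,2,3,4$ respectively. The condition in (13) holds when $X_3\le1$, because $\pi/(\rho V)\lesssim X_3/L$. It remains to show that one of the available $X_i$ is at most $1$.

In both settings $p\ge1-2\gamma/m$. Equivalently, $\chi:=\gamma-m(1-p)/2\ge0$.

*I.i.d. setting.* We have $X_1^pX_4^{1-p}=\zeta^\chi\rho^p\le1$.

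*Adversarial setting, $p>1/2$.* We have $X_1^pX_3^{1-p}=\zeta^\chi\rho^{(3p-1)/2}\le1$.

*Adversarial setting, $p\le1/2$.* Using $\zeta\le\rho$,
$$X_2^pX_3^{1-2p}=\zeta^\chi\rho^{(5p-1)/2}\le\rho^{((m+5)p-(m+1-2\gamma))/2}\le1 .$$
The last step holds because the definition of $\beta_{\rm adv}$ gives $p\ge\frac{m+1-2\gamma}{m+5}$. ∎

## Appendix C. Proof of Proposition 6

Apply (7) to $2w(a_t)\mathbf 1\{t\text{ explores}\}$ and to $2w(a_t)\mathbf 1\{t\text{ is trusted}\}$, conditioning on the past and on $\mathcal A_t$. The conditional means sum to at most $G$ for the first sequence and to exactly $G_{\rm tr}$ for the second. This proves (a), and it gives
$$G_{\rm tr}\lesssim\ell+\sum_{t\le n\text{ trusted}}w(a_t). \tag{16}$$
Now assume the hypotheses of (b).

**Noise in a trusted round.** Let round $t$ be trusted. Put $w=w(a_t)\ge1/(2T)$ and $y=\max\{S\nu_t(D_t),\,bw\}$. We claim that $|e_t(\theta^\circ)|\lesssim\ell\sqrt y$.

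If $y\ge1$, this follows from (2). Otherwise let $\delta$ be the least power of two with $\delta^\alpha>y$. Then $\eta\le\delta\le1$ and $\delta^\alpha\le2y$. By (6),
$$\nu_t(Q_t(a_t,\delta))\ge\delta^\alpha/S>\nu_t(D_t).$$
So some $\vartheta\in Q_t(a_t,\delta)$ survives the round, and in particular passes (2). Hence
$$|e_t(\theta^\circ)|\le w+2\ell(2\delta)^{\alpha/2}\lesssim\ell\sqrt y,$$
where we used $w\lesssim\sqrt{bw}$. This proves the claim.

The residuals of any two candidates differ by at most $w$, so the same bound holds for every $\vartheta\in U_1$. By Lemma 3, part (a) and the identity $bB=S$,
$$\sum_{t\le n\text{ trusted}}e_t(\vartheta)^2\lesssim\ell^2(S\ell^4+bB)\lesssim\ell^6S .$$

**Shrinking the ellipsoid.** Fix a group $I$ and put $\bar a=\sum_{t\in I}a_t$. By (3), every $\vartheta\in U_{n+1}$ satisfies $|\sum_{t\in I}e_t(\vartheta)|\lesssim\ell^6\sqrt S$. So $\langle\cdot,\bar a\rangle$ varies by $O(\ell^6\sqrt S)$ on $U_{n+1}+\eta\mathbb B^d$. On $E$ it varies by
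$$w(\bar a)\ge d^{-1/2}\sum_{t\in I}w(a_t),$$
by the definition of the groups.

The part of a unit ball inside a slab of width $2\varrho$ fits in an ellipsoid with semi-axes $\sqrt2\varrho,\sqrt2,\dots,\sqrt2$. Its relative volume is $2^{d/2}\varrho$. Since the phase continues, our slab must have relative width greater than $2^{-d/2-1}$. Therefore
$$\sum_{t\in I}w(a_t)\lesssim\ell^6\sqrt S=B/\ell .$$
Sum over the $2d$ groups and use (16). ∎

## Appendix D. Minimax lower bounds

The divergence between two environments can be infinite when the noise vanishes. We avoid this by comparing environments only until the learner plays a nearly optimal action.

Fix the action sets and a number $\delta>0$. Call round $t$ a *hit* for $\theta$ if $a_t\ne0$ and $g_t(\theta,a_t)<\delta$. In the environment $\mathbb P_\theta$, the noise is zero at hits and at the action $0$, and it is $\mathcal N(0,\delta^\alpha)$ otherwise. This satisfies (1).

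**Lemma 9.** *Let $\Theta$ be a finite set of unit vectors and let $\theta_0\in\mathbb R^d$. For each $\theta\in\Theta$, let $\tau_\theta\le T$ be a stopping rule that depends only on the actions played so far. Suppose that every action sequence has the following two properties.*

*(i) For all $\theta\in\Theta$, $\sum_{t<\tau_\theta}\langle\theta-\theta_0,a_t\rangle^2\le\delta^\alpha/16$.*

*(ii) For at least a quarter of the $\theta\in\Theta$, there is no hit before $\tau_\theta$ and $\sum_{t\le\tau_\theta}g_t(\theta,a_t)\ge R$.*

*Then every policy has expected regret at least $R/8$ under some $\mathbb P_\theta$.*

*Proof.* Let $\mathbb Q_\vartheta$ be the law of the interaction when nonzero actions return $\mathcal N(\langle\vartheta,a_t\rangle,\delta^\alpha)$ and the action $0$ returns $0$. Let $H_\theta$ be the event described in (ii). By averaging, $\mathbb Q_{\theta_0}(H_\theta)\ge1/4$ for some $\theta$.

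Stop the history just after the action of round $\tau_\theta$. By (i) and the chain rule, the Kullback–Leibler divergence between the stopped laws under $\mathbb Q_{\theta_0}$ and $\mathbb Q_\theta$ is at most $1/32$. Pinsker's inequality gives $\mathbb Q_\theta(H_\theta)\ge1/8$.

Finally, $\mathbb P_\theta$ and $\mathbb Q_\theta$ generate rewards in the same way before the first hit. So $\mathbb P_\theta(H_\theta)=\mathbb Q_\theta(H_\theta)$. ∎

On the sphere, the first round has expected regret at least $1$ for one of two antipodal vectors. This settles the cases of a zero exponent or a bounded horizon, so we may take $T$ large.

### D.1 Proof of Theorem 8(a)

Let $\theta_0=(1,0,\dots,0)$ and $r\in(0,1]$. Choose a symmetric set of $4T$ points $y\in\mathbb R^m$ with $r/2\le\|y\|\le2r/3$ and pairwise distances at least $\varrho=c\,rT^{-1/m}$. A grid provides such a set for a suitable $c=c(d)>0$.

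Let $\Theta$ consist of the vectors $(\sqrt{1-\|y\|^2},y)$. They all lie within distance $r$ of $\theta_0$. Put $\delta=\varrho^2/8$. Since $g_t(\theta,a)=\|\theta-a\|^2/2$, each round is a hit for at most one $\theta\in\Theta$.

For all $\theta$, let $\tau_\theta=\tau$ be the first $t$ with $\sum_{j\le t}\|a_j-\theta_0\|^2\ge4r^2T$, or $T$ if there is none.

If this threshold is reached, the triangle inequality shows that every $\theta$ has regret at least $r^2T/2$ by time $\tau$. If it is not reached, pair $y$ with $-y$. The two vectors of a pair are at distance at least $r$, so one of them has regret at least $r^2T/8$. At most a quarter of $\Theta$ is hit. So (ii) holds with $R=r^2T/8$.

Next, $|\langle\theta-\theta_0,a\rangle|\le r\|a-\theta_0\|+r^2/2$. The sum in (i) is therefore at most $9r^4T$. So (i) holds if
$$r^{2(2-\alpha)}=c'\,T^{-1-2\alpha/m}$$
for a small constant $c'>0$. Lemma 9 gives expected regret at least of order
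$$r^2T\asymp T^{\frac{1-\alpha-2\alpha/m}{2-\alpha}},$$
which is $T^{\beta_{\rm iid}}$ when $\beta_{\rm iid}>0$. ∎

### D.2 Proof of Theorem 8(b)

By part (a), it suffices to obtain the second term in the definition of $\beta_{\rm adv}$. We place the possible vectors in concentric layers and expose one layer at a time.

**Construction.** Let $k=\lceil T^{2/(d+4)}\rceil$. Let $\mathcal U$ be a symmetric, $k^{-1/2}$-separated set of unit vectors in $\mathbb R^m$ with $|\mathcal U|\asymp k^{(m-1)/2}$. For $m=1$, take $\mathcal U=\{\pm1\}$. For $1\le i\le k$ and $v\in\mathcal U$, put
$$R_i=1-\frac{i-1}{2k},\qquad\theta_{i,v}=\kappa_i\,(1,R_iv),\qquad\kappa_i=(1+R_i^2)^{-1/2}\ge\frac12 .$$
These form a set $\Theta$ of $J=k|\mathcal U|\asymp k^{d/2}$ unit vectors.

Define $w,\delta>0$ by
$$\delta=\frac w{8k},\qquad4Jw^2=\delta^\alpha .$$
Divide time into $k$ blocks of $\lfloor T/k\rfloor$ rounds, and offer only the action $0$ in any remaining rounds. In block $j$, offer $0$ and the actions
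$$a_{j,u}=w\Big(-R_j+\frac1{4k},\ u\Big),\qquad u\in\mathcal U .$$
They have norm at most $\sqrt2\,w\le1$. Their means are
$$\langle\theta_{i,v},a_{j,u}\rangle=\kappa_iw\Big(R_i\langle u,v\rangle-R_j+\frac1{4k}\Big).$$

This formula gives three facts about $\theta_{i,v}$.

1. In blocks $j<i$, every nonzero action has mean at most $-\delta$, so it is not a hit.
2. In block $i$, the action $a_{i,v}$ is optimal. Every other action, including $0$, has gap at least $\delta$.
3. Every action $a_{j,u}$ with $\langle u,v\rangle\le0$ has gap at least $w/4$.

**Applying Lemma 9.** Take $\theta_0=0$. Let $\tau_0$ be the time of the $\lceil J/8\rceil$-th nonzero action, or $\infty$ if there is none. For $\theta=\theta_{i,v}$, let $\tau_\theta$ be the minimum of $\tau_0$ and the last round of block $i$. The sum in (i) is at most $2w^2J/8=\delta^\alpha/16$.

For (ii), facts 1 and 2 show that up to time $\tau_\theta$, the vector $\theta=\theta_{i,v}$ can be hit only by the action $a_{i,v}$. So at most $\lceil J/8\rceil\le J/4$ vectors are hit by their stopping times.

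Now consider a pair $\theta_{i,v},\theta_{i,-v}$. If block $i$ ends before $\tau_0$, then by fact 2 each member that is not hit has regret at least $\delta\lfloor T/k\rfloor$. Otherwise, by fact 3, one member has gap at least $w/4$ on at least half of the nonzero actions up to $\tau_0$. Its regret is then at least $Jw/64$.

So at least $J/2$ vectors are hit or have regret at least
$$R=\min\{\delta\lfloor T/k\rfloor,\ Jw/64\}.$$
At most $J/4$ are hit, and (ii) follows.

Since $T\asymp k^2J$, both terms in $R$ are of order $Jw$. Finally, $w^{2-\alpha}\asymp k^{-d/2-\alpha}$, so
$$R\asymp k^{\frac d2-\frac{d/2+\alpha}{2-\alpha}}\asymp T^{\frac{d-(d+2)\alpha}{(d+4)(2-\alpha)}}. \qquad∎$$
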